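# The VC Dimension of Acyclic Conditional Preference Networks of Bounded Indegree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional preference networks (CP-nets) describe preferences over objects with many attributes, and their VC dimension governs how much data is needed to learn them. Consider complete acyclic CP-nets with $n$ attributes, $m$ values per attribute and indegree at most $k$, observed through swap examples. Alanazi, Mouhoub and Zilles proved that the VC dimension is at least $T=(m-1)(n-k)m^k+m^k-1$, with equality for $k=0$ and $k=n-1$. This article treats the remaining values of $k$. With $S=nk\log_2(n/k)$, we show that the VC dimension is $\Theta(T+S)$, with absolute constants, and at most $T+c_mS$, where $c_m=\Theta(2^m)$ is defined by random orientations of multigraphs. The constant $c_m$ is asymptotically attained for every fixed $m$ when $k=o(n)$ and $S=o(T)$. We also find the exact VC dimension of binary tree CP-nets and all parameters for which it equals $T$. Finally, we show that admitting incomplete CP-nets can increase the VC dimension.

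## 1. Introduction

A system that recommends products has to infer its user's preferences from a limited number of observations. When the products have many attributes, this requires a compact preference model. CP-nets [2] are a standard choice: the ranking of the values of each attribute may depend on a few other attributes, called its parents.

The amount of information needed to learn such a model is closely tied to its VC dimension. This parameter determines the sample complexity of PAC learning [7] and bounds the number of membership and equivalence queries from below [6]. For CP-nets it is usually studied over swaps, which are comparisons between objects that differ in a single attribute.

Let $\mathcal C^k_{ac}$ be the class of complete acyclic CP-nets with $n$ attributes of domain size $m$ and at most $k$ parents per attribute. All logarithms are binary. For $1\le k\le n-1$ put
$$T=(m-1)(n-k)m^k+m^k-1,\qquad S=nk\log(n/k).$$
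Alanazi, Mouhoub and Zilles [1, Theorem 1] computed $\mathrm{VCD}(\mathcal C^k_{ac})$ for $k=0$ and $k=n-1$, and proved $\mathrm{VCD}(\mathcal C^k_{ac})\ge T$ in general. The term $T$ reflects the freedom in filling the tables of a fixed network. The term $S$ will account for the freedom in choosing the network.

We contribute the following.

(a) We express the VC dimension exactly as a sum of VC dimensions of single tables. This gives a closed formula for binary tree CP-nets.

(b) We determine the VC dimension up to an absolute constant factor for all $n,m,k$. For binary attributes the additive error is at most $5nk$.

(c) We find the sharp second-order term. For fixed $m$, the VC dimension is $T+(c_m-o(1))S$ whenever $k=o(n)$ and $S=o(T)$, which includes the range $2\log\log n\le k=o(n)$. Here $c_2=1$, $c_3=1/\log(3/2)$, and $c_m=-1/\log(1-2^{1-m})$ for large $m$. Thus one bit spent on choosing parents can add exponentially many (in $m$) swaps to a shattered set.

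(d) We list all parameters for which the lower bound $T$ is exact.

(e) For binary CP-nets that may be incomplete, we show that the sharp constant is $1/\log\varphi$, where $\varphi$ is the golden ratio. This corrects the claim in [1, Theorem 4] that incomplete nets leave the VC dimension unchanged.

## 2. Related Work

### 2.1 The VC Dimension of CP-Nets

Chevaleyre et al. [4] gave the estimates $\Theta(2^n)$ for unbounded binary acyclic CP-nets and $\tilde\Theta(n2^k)$ for $k=o(n)$. The upper bound $m^n-1$ in [1] extends an argument of Booth et al. [5].

Koriche and Zanuttini [3, Theorem 6] stated the lower bound $u(2^k+k(r-1)-1)$ for binary, possibly incomplete nets with at most $e$ edges and $k>1$, where $u=\lfloor e/k\rfloor$ and $r=\lfloor\log((n-u)/k)\rfloor$. It is shown in [1] that this fails for large $k$ and $e$. For $k=o(n)$ and suitable $e$, however, their formula already has the order $T+S$. Our Lemma 3 is a multi-valued form of their count for one variable, and Lemma 2 rests on standard counting. The principal new steps here are the exact decomposition, the construction attaining $c_m$, and the analysis of equality.

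### 2.2 Related Techniques

A binary table with $k$ parents chosen from $p$ candidates is a $k$-junta on $p$ variables. Salmon, Strelchuk and Gur [9] record the counting bound $2^k+\log\binom pk$ for the VC dimension of juntas and note that its exact value is unknown. Lower bounds of the form $k\log(p/k)$ go back to Littlestone's work on disjunctions [8].

Our Lemma 5 is in the spirit of multiple-description coding [13] and of the chain rule for description lengths. The appendix uses the classical technique of reversing directed cuts in acyclic orientations; see Pretzel [14].

## 3. Background

### 3.1 Conditional Preference Networks

Let $V$ be a set of $n$ variables, each with domain $[m]=\{1,\dots,m\}$, where $m\ge2$. An *outcome* assigns a value to every variable. A CP-net gives each $v\in V$ a parent set $Pa(v)\subseteq V\setminus\{v\}$ and a *table*. For each *context*, that is, each assignment to $Pa(v)$, the table holds a *statement*, which is a total order on $[m]$ or is empty.

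The net is *complete* if no statement is empty, *acyclic* if the parent relation is acyclic, and *$k$-bounded* if $|Pa(v)|\le k$ for all $v$. We allow irrelevant parents, since deleting them changes no preference.

An *improving flip* replaces the value of one variable by a value that the applicable statement ranks higher. We write $o\succ o'$ if a nonempty sequence of improving flips leads from $o'$ to $o$. A *swap on $v$* is a pair $(o,o')$ of outcomes that differ exactly in $v$.

In an acyclic net, whether $o\succ o'$ holds for such a swap is decided by the statement for $v$ in the common context. Indeed, among the variables flipped in a sequence from $o'$ to $o$, the first in topological order has a fixed context. It cannot return to its initial value, so it must be $v$.

### 3.2 Concept Learning

A net labels the swap $(o,o')$ with 1 if $o\succ o'$, and with 0 otherwise. A class *shatters* a set of swaps if it produces every labeling of that set. Its VC dimension, VCD, is the largest size of a shattered set.

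As in [1], the class $\mathcal C^k_{ac}$ is taken over an instance space containing one of $(o,o')$ and $(o',o)$ for each swap. The class $\overline{\mathcal C}^k_{ac}$ of all acyclic $k$-bounded nets, complete or not, is taken over all swaps.

We use three published results.

- **Sauer's lemma [10].** A class of VC dimension at most $h$ produces at most $\sum_{i\le h}\binom Di$ labelings of $D$ instances.
- **Nash-Williams' theorem [11].** A loopless multigraph splits into $q$ forests if and only if every set of $i\ge1$ vertices spans at most $q(i-1)$ edges.
- **Hoeffding's inequality [12].** The mean of a uniformly random subset of size $r$ of a finite population of zeros and ones deviates from the population mean by more than $\eta$ with probability at most $2\exp(-2\eta^2r)$.

## 4. Representing Tables by Orientations

All multigraphs below are loopless, have vertex set $[m]$, and are identified with their edge sets. Two parallel edges form a cycle of length two.

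**Definition 1.** A *column* of a multigraph $E$ is a map $y:E\to[m]$. A tuple of $r$ columns partitions $E$ into $m^r$ possibly empty *cells*, indexed by $[m]^r$. The tuple *resolves* an orientation of $E$ if no cell contains a directed cycle. Let $d(p,k)$ be the largest size of a multigraph that has $p$ columns such that every orientation is resolved by at most $k$ of them.

To see what this measures, fix a variable $v$ and a set $U$ of $p$ other variables. A set of swaps on $v$ defines a multigraph, with an edge $\{a,b\}$ for each swap exchanging $a$ and $b$. Each variable in $U$ defines a column, and labelings correspond to orientations. Every acyclic orientation extends to a total order. Hence a labeling agrees with some complete table with parent set $P\subseteq U$ exactly when the columns of $P$ resolve it.

Conversely, every multigraph as in Definition 1 arises from a set of swaps. Distinct edges give distinct swaps, because two parallel edges that agree in all columns could be directed oppositely and would never be resolved. So $d(p,k)$ is the VC dimension of the complete tables for $v$ with at most $k$ parents in $U$.

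If $p\le k$, the cells of all $p$ columns must be forests, and one spanning tree per cell is possible. Thus $d(p,k)=(m-1)m^p$ in this case. We define the *surplus*
$$\sigma(p,k)=d(p,k)-(m-1)m^{\min(p,k)}.$$
It vanishes for $p\le k$ and is nondecreasing in $p$.

**Definition 2.** A *bias* is a family $\alpha$ of numbers $\alpha_{ab}\in[0,1]$, for $a\ne b$ in $[m]$, with $\alpha_{ab}+\alpha_{ba}=1$. Let $\pi_\alpha(G)$ be the probability that a multigraph $G$ becomes acyclic when each edge $\{a,b\}$ is independently directed $a\to b$ with probability $\alpha_{ab}$. Put $\nu(G)=|G|-(m-1)$ and
$$\rho(\alpha)=\sup_{\nu(G)\ge1}\pi_\alpha(G)^{1/\nu(G)},\qquad \rho_m=\inf_\alpha\rho(\alpha),\qquad c_m=\frac1{\log(1/\rho_m)}.$$

## 5. The VC Dimension of Complete Acyclic CP-Nets

Our main result is the following theorem. Table 1 compares it, together with Theorem 3, to [1].

**Theorem 1.** *Let $m\ge2$ and $1\le k\le n-1$.*

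1. $\frac16(T+S)\le\mathrm{VCD}(\mathcal C^k_{ac})\le2.41\,(T+S)$.
2. $T+S-5nk\le\mathrm{VCD}(\mathcal C^k_{ac})\le T+c_mS$.
3. *Let $m$ be fixed, $n\to\infty$ and $k=o(n)$. If $T=o(S)$, then $\mathrm{VCD}(\mathcal C^k_{ac})=(1+o(1))S$. If $S=o(T)$, then*
$$\mathrm{VCD}(\mathcal C^k_{ac})=T+(c_m-o(1))S.$$
4. *$\mathrm{VCD}(\mathcal C^k_{ac})=T$ if and only if either $k=n-1$, or $k=n-2$ and $m\le3$.*
5. *For $m=2$ and $\ell=\lfloor\log n\rfloor+1$, we have $\mathrm{VCD}(\mathcal C^1_{ac})=(n+1)\ell-2^\ell+1$.*

The constants are evaluated in the appendix, where we prove the next theorem.

**Theorem 2.** *For every $m\ge2$,*
$$\max\{1/2,\ 1-11\cdot2^{1-m}\}\le\rho_m\le1-2^{1-m}.$$
*Moreover, $\rho_2=1/2$, $\rho_3=2/3$, and $\rho_m=1-2^{1-m}$ for $m\ge5000$. In particular, $c_2=1$ and $c_m=\Theta(2^m)$.*

**Table 1.** Summary of results on the VC dimension.

| Parameters | Result in [1] | This article |
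|---|---|---|
| all $n,m$ and $k\ge1$ | $\ge T$ | $\Theta(T+S)$ |
| $m=2$ | $\ge T$ | between $T+S-5nk$ and $T+S$ |
| $m=2$, $k=1$ | $\ge2n-1$ | $(n+1)\ell-2^\ell+1$ |
| $m$ fixed, $k=o(n)$, $S=o(T)$ | $\ge T$ | $T+(c_m-o(1))S$ |
| the same range, $m=2$, incomplete nets allowed | $\ge T$ | $T+(1/\log\varphi-o(1))S$ |

We establish seven lemmas and then prove Theorem 1.

### 5.1 Reduction to a Single Table

Different labelings of a shattered set may be produced by nets with different topological orders. The first lemma shows that this freedom is of no use.

**Lemma 1.** $\displaystyle\mathrm{VCD}(\mathcal C^k_{ac})=\sum_{p=0}^{n-1}d(p,k)=T+\sum_{p=k+1}^{n-1}\sigma(p,k)$.

*Proof.* Fix an order of $V$ and let each variable take its parents among its predecessors. The tables can then be chosen independently, which gives the lower bound $\sum_pd(p,k)$.

Conversely, let $X$ be shattered, and let $X_v$ consist of its swaps on $v$. We claim that for every $U\subsetneq V$ there is a variable $v\notin U$ such that $X_v$ is shattered by tables with at most $k$ parents in $U$.

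Otherwise, choose for every $v\notin U$ a labeling of $X_v$ that no such table produces, and extend these choices to a labeling of $X$. Some net in $\mathcal C^k_{ac}$ produces it. In a topological order of that net, the first variable outside $U$ has all its parents in $U$. This is a contradiction.

Starting from $U=\emptyset$ and adding one such variable at a time, we obtain an order $v_0,\dots,v_{n-1}$ with $|X_{v_p}|\le d(p,k)$. This proves the first equality. The second follows from $T=\sum_{p=0}^{n-1}(m-1)m^{\min(p,k)}$. ∎

### 5.2 General Bounds

**Lemma 2.** *For $p\ge k$ and $N=\binom pk$, the following hold.*

1. $\sigma(p,k)\le c_m\log N$.
2. $d(p,k)\le2.41\,((m-1)m^k+\log N)$.
3. $d(p,k)\le m^k\log(m!)+\log N$.

*Proof.* Let $E$ attain $D=d(p,k)$. Adding columns only refines the cells, so every orientation is resolved by one of the $N$ sets of exactly $k$ columns.

(1) Fix a bias $\alpha$. We have $\pi_\alpha(G)\le\rho(\alpha)^{\nu(G)}$ for every $G$, trivially so when $\nu(G)\le0$. The values of $\nu$ on the $m^k$ cells of any $k$ columns sum to $\sigma(p,k)$. These columns therefore resolve a random orientation with bias $\alpha$ with probability at most $\rho(\alpha)^{\sigma(p,k)}$. Hence $1\le N\rho(\alpha)^{\sigma(p,k)}$. Now take the infimum over $\alpha$.

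(2) Any set of more than $h=(m-1)m^k$ edges contains a cycle within one cell of the given $k$ columns. So the orientations they resolve form a class of VC dimension at most $h$. By Sauer's lemma,
$$2^D\le N\sum_{i\le h}\binom Di\le N2^h\sum_{i}\binom Di2^{-i}=N2^h(3/2)^D.$$
The claim follows from $1/\log(4/3)<2.41$.

(3) Any $k$ columns resolve at most $(m!)^{m^k}$ orientations. ∎

**Lemma 3.** *For all $p,k\ge1$, we have $\sigma(p,k)\ge k\log(p/k)-3k$.*

*Proof.* We may assume $p\ge k$. Let $z^0=(1,\dots,1)\in[m]^k$, and let $z^j$ result from changing its $j$th coordinate to 2. Place a spanning tree containing $\{1,2\}$ at each point of $[m]^k$, and delete this edge at $z^0,\dots,z^k$. Add disjoint sets $F_1,\dots,F_k$, each consisting of $q=\lfloor\log(p/k)\rfloor$ copies of $\{1,2\}$.

For $j\in[k]$ and $A\subseteq F_j$, define a column $y_{j,A}$. It takes the value $z_j$ on the forest placed at $z$, the value 2 on $A$, and the value 1 on all other added edges. There are $k2^q\le p$ such columns.

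Given an orientation, let $A_j$ be the set of edges in $F_j$ directed $2\to1$. The columns $y_{j,A_j}$ put $A_j$ into cell $z^j$ and all other added edges into cell $z^0$. Each cell is then a tree in which one edge may have been replaced by a possibly empty bundle of equally directed edges. The orientation is resolved, so $\sigma(p,k)\ge kq-k-1\ge k\log(p/k)-3k$. ∎

### 5.3 Attaining the Constant $c_m$

Lemma 3 gains about one edge per bit used to select the columns. To gain $c_m$ edges per bit, several columns have to cooperate, although each is selected from its own short list. We capture this by a finite object that is then replicated.

**Definition 3.** An *$(r,t,L)$-gadget* consists of a multigraph with $(m-1)m^r+t$ edges, a set $\mathcal Y$ of columns, and *lengths* $\lambda(y)\ge0$ satisfying $\sum_{y\in\mathcal Y}2^{-\lambda(y)}\le1$. Every orientation must be resolved by some $r$-tuple from $\mathcal Y$ of total length at most $L$.

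**Lemma 4.** *Suppose that an $(r,t,L)$-gadget exists. Let $r\le k\le p$, and let $B$ be a positive integer with*
$$BL/r+L\le\log\lfloor p/k\rfloor\qquad\text{and}\qquad kBm^{2r}\le m^k.$$
*Then $\sigma(p,k)\ge\lfloor k/r\rfloor Bt$.*

*Proof.* Put $q=\lfloor k/r\rfloor$ and $g=\lfloor p/k\rfloor$, and fix disjoint $r$-element sets $J_1,\dots,J_q\subseteq[k]$. Choose $qB$ pairwise disjoint subcubes of $[m]^k$, with $B$ of them having free coordinates $J_a$, for each $a$. This can be done greedily. The $m^{k-r}$ subcubes with free coordinates $J_a$ partition $[m]^k$, while the previously chosen subcubes cover fewer than $qBm^r\le m^{k-r}$ points.

Place a copy of the gadget on each chosen subcube and a spanning tree at each remaining point. This gives $(m-1)m^k+qBt$ edges.

For each coordinate $j\in[k]$ we define a list of columns. All of them equal $z_j$ on the tree at $z$. On a gadget whose subcube fixes coordinate $j$, they all equal that fixed value. If $j\in J_a$, then on the $B$ gadgets with free coordinates $J_a$ we allow any sequence of $B$ columns from $\mathcal Y$ of total length at most $\log g$.

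Summed over all sequences, the quantities $2^{-\text{total length}}$ add up to at most 1. Hence each list has at most $g$ members, and there are at most $p$ columns in all.

Now fix an orientation and an index $a$. Process the $B$ gadgets belonging to $J_a$ in turn, choosing for each a resolving tuple of total length at most $L$. The members of this tuple may be distributed over the coordinates in $J_a$ in any order. Give the longest to the coordinate with the least accumulated length, the second longest to the coordinate with the second least, and so on.

Any two accumulated lengths then differ by at most $L$ after every step, because the old difference and its increment have opposite signs and absolute values at most $L$. At the end, each is at most $BL/r+L\le\log g$. We have thus selected one column from each list. The cells of these $k$ columns are the trees and the acyclic cells of the gadgets. ∎

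The next lemma obtains a gadget from independent random columns.

**Lemma 5.** *Let $E$ have $D=(m-1)m^r+t$ edges, and let $u\ge0$. Suppose that there are $N$ product distributions on $r$-tuples of columns such that every orientation is resolved with probability at least $2^{-u}$ under one of them. Then there is an $(r,t,L)$-gadget with*
$$L=u+r+r\log\Gamma,\qquad\Gamma=4rND(u+r+1)^3.$$

*Proof.* Assign each orientation to a suitable distribution, and consider one distribution $(Y_1,\dots,Y_r)$. For $j=1,\dots,r$ in turn, we construct sets $C_{j,b}$ of at most $4(b+1)^22^bD$ columns, for integers $b\ge0$. At the same time, we choose for each assigned orientation $O$ an integer $b_j$ and a column $y_j\in C_{j,b_j}$ such that
$$F_j\ge2^{b_j-1}F_{j-1}.\tag{1}$$
Here $F_j$ is the probability that $(y_1,\dots,y_j,Y_{j+1},\dots,Y_r)$ resolves $O$, so $F_0\ge2^{-u}$.

Suppose that $y_1,\dots,y_{j-1}$ have been chosen for $O$. Let $Z$ be the conditional probability, given $Y_j$, that $(y_1,\dots,y_{j-1},Y_j,\dots,Y_r)$ resolves $O$. Its mean is $F=F_{j-1}>0$. Some integer $b\ge0$ satisfies
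$$\Pr[Z\ge2^{b-1}F]\ge\frac{2^{-b}}{4(b+1)^2}.$$
Otherwise, splitting the range of $Z$ at the points $2^{b-1}F$ would give
$$\mathbb EZ\le\frac F2+\sum_{b\ge0}\frac F{4(b+1)^2}=\Big(\frac12+\frac{\pi^2}{24}\Big)F<F.$$
Let $b_j$ be such an integer.

Form each $C_{j,b}$ from $4(b+1)^22^bD$ independent samples of $Y_j$. For a given $O$, the probability that $C_{j,b_j}$ has no member satisfying (1) is at most $e^{-D}$. There are at most $2^D$ orientations, so some choice of the sets serves all of them. This completes step $j$.

At the end $F_r>0$, so $(y_1,\dots,y_r)$ resolves $O$ and $F_r=1$. Multiplying the inequalities (1) gives $\sum_jb_j\le u+r$.

Let $\mathcal Y$ be the union of the sets $C_{j,b}$ with $b\le u+r$, over all $N$ distributions. Put $\lambda(y)=b+\log\Gamma$, where $b$ is least such that $y$ lies in one of the sets $C_{j,b}$. There are at most $Nr(u+r+1)$ sets, and each contributes at most $4(u+r+1)^2D/\Gamma$ to $\sum_y2^{-\lambda(y)}$. This sum is therefore at most 1. Every chosen tuple has total length at most $L$. ∎

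It remains to find independent columns that imitate the random orientations of Definition 2.

**Lemma 6.** *For every $m$ and every $c<c_m$, there is an $(r,t,L)$-gadget with $t,L>0$ and $t/L\ge c$.*

*Proof.* Fix $\rho$ with $0<\rho<\rho_m$. For each bias $\alpha$ there is a multigraph $G$ with $\nu(G)\ge1$ and $\pi_\alpha(G)>\rho^{\nu(G)}$. The biases form a compact set, and $\pi_\alpha(G)$ is continuous in $\alpha$. Hence there are a finite family $\mathcal G$ of such multigraphs and a number $\delta>0$ such that, for every $\alpha$, some $G\in\mathcal G$ satisfies
$$\pi_\alpha(G)\ge\rho^{\nu(G)}+\delta.\tag{2}$$
Let $s=\max_{G\in\mathcal G}|G|$ and $\eta=\delta/s$. These quantities stay fixed, and $r$ is taken sufficiently large.

Put $t=r^3\prod_{G\in\mathcal G}\nu(G)$. Let $E$ consist of $2m^{r-1}$ copies of every pair in $[m]$ and $t$ further copies of $\{1,2\}$. It has $D=(m-1)m^r+t$ edges.

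*Step 1: a decomposition.* Fix $G\in\mathcal G$, put $h=t/\nu(G)$, and remove $h$ disjoint copies of $G$ from $E$. Exactly $(m-1)(m^r-h)$ edges remain. A set of $i$ vertices with $2\le i<m$ spans at most
$$i(i-1)m^{r-1}+t\le(i-1)(m^r-h)$$
of them, because $t+h\le m^{r-1}$. By Nash-Williams' theorem, the remainder splits into $m^r-h$ forests. By the edge count, all of them are spanning trees. Every pair occurs in at least $2m^{r-1}-hs$ of these trees.

*Step 2: a layout.* Put $r_0=\lceil\log r/\log m\rceil$, so that $r\le m^{r_0}\le mr$. Choose disjoint $r_0$-element sets $I_f\subseteq[r]$, one for each edge $f\in G$. Choose points $z^1,\dots,z^h\in[m]^r$ that pairwise differ outside $\bigcup_fI_f$. This is possible because $m^r/(mr)^s\ge h$. Place one copy of $G$ at each $z^i$.

Let $Q_{i,f}$ be the subcube through $z^i$ with free coordinates $I_f$. The sets $Q_{i,f}\setminus\{z^i\}$ are pairwise disjoint, avoid all of $z^1,\dots,z^h$, and have $O(r^4)$ points altogether. We can therefore place at each point of $Q_{i,f}\setminus\{z^i\}$ one of the trees that contains an edge parallel to $f$. Place the other trees at the remaining points, one at each.

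The *pool* $(i,f)$ consists of the copy of $f$ at $z^i$ and the edges parallel to $f$ at the other points of $Q_{i,f}$. The pools are disjoint, and each has one edge at every point of its subcube. We call this arrangement a *layout* for $G$. Permuting parallel edges of $E$ gives further layouts.

*Step 3: independent columns.* Identify $[m]$ with $\mathbb Z_m$. Translate the edges of each pool $(i,f)$ by a uniformly random vector supported on $I_f$, independently for different pools. Leave the other edges in place. Let $Y_j$ map each edge to the $j$th coordinate of its new position.

The column $Y_j$ depends only on the $j$th coordinates of the random vectors, so $Y_1,\dots,Y_r$ are independent. Every cell other than $z^1,\dots,z^h$ is still a spanning tree. The cell $z^i$ is a copy of $G$ whose edge $f$ is drawn uniformly from pool $(i,f)$. All these draws are independent.

*Step 4: few layouts suffice.* Given an orientation $O$ of $E$, let $\alpha_{ab}$ be the fraction of the copies of $\{a,b\}$ that are directed $a\to b$. Choose $G$ satisfying (2) for this bias. A layout for $G$ *suits* $O$ if, in every pool of copies of a pair $\{a,b\}$, the fraction directed $a\to b$ is within $\eta$ of $\alpha_{ab}$.

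Changing the direction probabilities of at most $s$ independent edges by at most $\eta$ each changes the probability of any event by at most $s\eta=\delta$. So, under a suitable layout, the $h$ cells $z^i$ are independently acyclic with probability at least $\rho^{\nu(G)}$ each. Thus $O$ is resolved with probability at least $\rho^t$.

Now permute each class of parallel edges uniformly at random. Every pool becomes a uniformly random subset of its class, of size at least $r$. By Hoeffding's inequality, the resulting layout fails to suit $O$ with probability at most $2ts\exp(-2\eta^2r)\le1/2$. Take $D+1$ independent random layouts for each $G\in\mathcal G$. By a union bound over the $2^D$ orientations, they can be chosen so that every orientation has a suitable layout.

Lemma 5 now applies with $N=|\mathcal G|(D+1)$ and $u=t\log(1/\rho)$. Since $t=\Theta(r^3)$ and $\log D=O(r)$, it gives
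$$L=t\log(1/\rho)+O(r^2).$$
Thus $t/L\to1/\log(1/\rho)$ as $r\to\infty$. Taking $\rho$ close to $\rho_m$ completes the proof. ∎

### 5.4 When the Surplus Vanishes

**Lemma 7.** *For $k\ge1$ we have $\sigma(k+2,k)\ge1$. Moreover, $\sigma(k+1,k)=0$ if and only if $m\le3$.*

*Proof.* We first note that $\sigma(p+k-1,k)\ge\sigma(p,1)$ for $p\ge1$. Place a multigraph attaining $d(p,1)$ on the line $[m]\times\{1\}^{k-1}$, and a spanning tree at every other point $z\in[m]^k$. Extend its $p$ columns by the value $z_1$ on the tree at $z$, and add $k-1$ columns recording the other coordinates. One old column together with the new ones resolves any given orientation. It therefore suffices to give the two constructions for $k=1$.

For $\sigma(3,1)\ge1$, place a spanning tree containing $\{1,2\}$ in each of the $m$ cells. Delete this edge from cells 1 and 2, and add three copies $e_1,e_2,e_3$ of it. Column $i$ puts $e_i$ into cell 1 and the other two copies into cell 2. In every orientation two of the copies have the same direction, so some column resolves it.

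For $\sigma(2,1)\ge1$ with $m\ge4$, take the complete graph on $\{1,2,3,4\}$ and a second copy of $\{1,2\}$. The first column puts the cycle $1,2,3,4$ into cell 1. The second puts the cycle $1,2,4,3$ there, using the same copy of $\{1,2\}$. In both cases the other three edges form a path, which goes into cell 2.

Add the edges $\{1,5\},\dots,\{1,m\}$ to each of these two cells, and a spanning tree to every other cell. There are $m(m-1)+1$ edges in all. The two cycles cannot both be directed, because they require opposite directions of $\{3,4\}$ relative to $\{1,2\}$. So one of the columns resolves any given orientation.

Finally, let $m\le3$, and suppose that $k+1$ columns witness $d(k+1,k)>(m-1)m^k$. Associate with each edge the point of $[m]^{k+1}$ given by its column values. For each $j$, some cell of the columns other than $j$ contains a cycle $C_j$, which is a triangle or a parallel pair. The points of its edges form a set $P_j$ whose members differ only in coordinate $j$. If $C_j$ is a parallel pair, then $|P_j|=2$, as noted in Section 4.

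Join each index $j$ to the points of $P_j$. The resulting bipartite graph is a forest. Indeed, a cycle in it would give a closed walk through distinct points in which every step changes a different coordinate.

Working outward from a root in each component, we can therefore assign signs to the points as follows. The signs on $P_j$ are equal if $C_j$ is a triangle, and opposite if $C_j$ is a parallel pair. Direct an edge along $1\to2\to3\to1$ if its point is positive (along $1\to2$ when $m=2$), and in the reverse direction otherwise. Then every $C_j$ is directed, so no $k$ columns resolve this orientation. This is a contradiction. ∎

### 5.5 Proof of Theorem 1

We start with three estimates. First,
$$\sum_{p=k}^{n-1}\log\binom pk\le k\int_k^n\log\frac{ex}k\,dx=S.\tag{3}$$
Second, Lemma 3 and $n!\ge(n/e)^n$ give
$$\sum_{p=1}^{n-1}\sigma(p,k)\ge k\log\frac{(n-1)!}{k^{n-1}}-3nk\ge S-nk\Big(\log e+\frac{\log n}n+3\Big)\ge S-5nk.\tag{4}$$
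Third, $T$ is a sum of $n$ nondecreasing terms $(m-1)m^{\min(p,k)}$. Comparing their average with that of the first $k+1$ terms gives
$$T\ge n\,\frac{2^{k+1}-1}{k+1}\ge nk.\tag{5}$$

*Parts 1 and 2.* The upper bounds follow from Lemmas 1 and 2 and from (3). The lower bound in Part 2 follows from Lemma 1 and (4). By (5), it implies $\mathrm{VCD}\ge S-4T$. Adding five times the inequality $\mathrm{VCD}\ge T$ yields $6\,\mathrm{VCD}\ge T+S$.

*Part 3.* Lemma 1, Lemma 2(3) and (3) give $\mathrm{VCD}\le S+T\log(m!)/(m-1)$. Together with $\mathrm{VCD}\ge S-4T$, this settles the case $T=o(S)$.

Now suppose $S=o(T)$. The upper bound is in Part 2. Since $T\le nm^{k+1}$, we have $k\log(n/k)=o(m^k)$, and in particular $k\to\infty$. Fix a gadget from Lemma 6 and a number $\delta\in(0,1)$. Put
$$p_0=\lceil\delta n\rceil,\qquad B=\left\lfloor\frac{r(\log\lfloor p_0/k\rfloor-L)}L\right\rfloor=(1-o(1))\frac rL\log\frac nk.$$
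For large $n$, both conditions of Lemma 4 hold at $p_0$. Hence, for all $p\ge p_0$,
$$\sigma(p,k)\ge\lfloor k/r\rfloor Bt=(1-o(1))\frac tL\,k\log\frac nk.$$
By Lemma 1, $\mathrm{VCD}-T\ge(1-\delta-o(1))(t/L)S$. Here $\delta$ can be arbitrarily small and $t/L$ arbitrarily close to $c_m$.

*Part 4.* The sum of surpluses in Lemma 1 is empty for $k=n-1$, equals $\sigma(k+1,k)$ for $k=n-2$, and includes $\sigma(k+2,k)$ for $k\le n-3$. Apply Lemma 7.

*Part 5.* For $m=2$, all $D$ edges are parallel. The two constant orientations need no column. Every other orientation is resolved by a single column exactly when the two cells of that column are its two direction classes. There are $2^{D-1}-1$ partitions into two nonempty classes, so $p$ columns suffice if and only if $2^{D-1}-1\le p$. Thus $d(p,1)=1+\lfloor\log(p+1)\rfloor$, and Lemma 1 gives
$$\mathrm{VCD}(\mathcal C^1_{ac})=\sum_{i=1}^n(1+\lfloor\log i\rfloor)=(n+1)\ell-2^\ell+1.\qquad∎$$

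**Example 1.** For binary tree CP-nets with $n=2,3,4,8$ variables, the VC dimension is $3,5,8,21$. The corresponding values of $T$ are $3,5,7,15$.

For $m=2$, Part 2 gives $\mathrm{VCD}(\mathcal C^k_{ac})=(1+o(1))(T+S)$ uniformly in $k$. Indeed, $nk=o(S)$ for $k\le\sqrt n$, and $nk=o(T)$ for $k>\sqrt n$ by (5).

## 6. The VC Dimension of Potentially Incomplete Acyclic CP-Nets

Theorem 4 of [1] asserts that $\overline{\mathcal C}^k_{ac}$ and $\mathcal C^k_{ac}$ have the same VC dimension. Its proof completes an incomplete net while keeping the labels of a shattered set. However, filling in an empty statement can turn a label 0 into a 1. We show that the two dimensions can differ. Let $\varphi=(1+\sqrt5)/2$, so that $1/\log\varphi\approx1.44$.

### 6.1 VC Dimension

**Theorem 3.** *Part 1 of Theorem 1 also holds for $\overline{\mathcal C}^k_{ac}$. For $m=2$,*
$$\mathrm{VCD}(\overline{\mathcal C}^k_{ac})\le T+S/\log\varphi.$$
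*If in addition $k=o(n)$ and $S=o(T)$, then $\mathrm{VCD}(\overline{\mathcal C}^k_{ac})=T+(1/\log\varphi-o(1))S$.*

In particular, for $m=2$, $k=\lceil\log n\rceil$ and large $n$, we have $\mathrm{VCD}(\overline{\mathcal C}^k_{ac})>T+S\ge\mathrm{VCD}(\mathcal C^k_{ac})$.

*Proof.* Each edge now has a *type*, the ordered pair of values in its swap. A labeled cell is *admissible* if its labels agree with a total order or are all 0. In Definitions 1 and 3, replace orientations by labelings and acyclicity by admissibility.

Every labeling of a forest is admissible. A cycle has an inadmissible labeling: traverse it in a direction that agrees with the type of at least one edge, and give the label 1 exactly to the edges whose types agree with the traversal. Hence the values $d(p,k)$ for $p\le k$ are unchanged, and the proofs of Lemma 1 and Lemma 2(2) apply as written. This gives the upper bound of Part 1. The lower bound is inherited from $\mathcal C^k_{ac}$.

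Now let $m=2$, so that the types are $(1,2)$ and $(2,1)$. A bias is now a pair $(a,b)\in[0,1]^2$ giving the probability of label 1 for each type. Let $\pi_\alpha(G)$ be the probability of admissibility and $\nu(G)=|G|-1$. We claim that the constant of Definition 2 becomes $\tau=1/\varphi$. Note that $\tau+\tau^2=1$ and $1+\tau=1/\tau$.

Take $a=b=\tau$. A cell with $i\ge1$ edges of one type and $j\ge1$ of the other is admissible with probability
$$\tau^{i+2j}+\tau^{2i+j}+\tau^{2i+2j}\le\tau^{i+j}(2\tau+\tau^2)=\tau^{i+j-1}.$$
For $j=0$ the probability is $\tau^i+\tau^{2i}\le\tau^{i-1}$. So the constant is at most $\tau$.

Conversely, if $a\ge\tau$ or $b\ge\tau$, then $i$ edges of the corresponding type are admissible with probability at least $\tau^i$. Letting $i\to\infty$ gives $\rho(\alpha)\ge\tau$. Otherwise, one edge of each type is admissible with probability $1-ab\ge1-\tau^2=\tau$. This proves the claim.

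The proof of Lemma 2(1), together with (3), now gives the upper bound.

For the lower bound, read "spanning tree" as "single edge" and "parallel" as "of the same type". Lemmas 4 and 5 then hold with the same proofs. In Lemma 6, let $E$ have $2^{r-1}$ edges of each type and $t$ further edges of type $(1,2)$. Step 1 is immediate: removing $h$ copies of $G$ leaves $2^r-h$ single edges, at least $2^{r-1}-hs$ of each type. Steps 2–4 are unchanged, with fractions of labels 1 in place of fractions of directions. The proof of Part 3 of Theorem 1 then gives the result. ∎

### 6.2 Consequences for Query Learning

The algorithm of Koriche and Zanuttini [3] identifies a binary net with $s$ statements and $e$ edges using $O(s+e\log n+1)$ membership and equivalence queries. On $\overline{\mathcal C}^k_{ac}$ this is $O(T+nk\log n)$. Since $nk\log k=O(T)$ by (5), it is $O(T+S)$.

Every learner needs at least $\log(4/3)\,\mathrm{VCD}$ such queries in the worst case [6]. By Theorem 3, their algorithm is therefore optimal on this class up to an absolute constant factor, for all $1\le k\le n-1$.

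## 7. Conclusion

The VC dimension of acyclic $k$-bounded CP-nets has order $T+S$ for all $n$, $m$ and $k\ge1$. For fixed $m$, $k=o(n)$ and $S=o(T)$, the amount by which it exceeds $T$ is asymptotically $c_mS$. In the binary case, admitting incomplete nets changes this constant from 1 to $1/\log\varphi$.

We have not obtained an exact formula for every $k$. By Lemma 1, such a formula for $m=2$ would determine the exact VC dimension of juntas. Three other questions remain open: the leading constant for $m\ge3$ when $T$ and $S$ are comparable, the order of $\mathrm{VCD}-T$ when $k$ is close to $n$, and the exact value of $\rho_m$ for $4\le m<5000$.

## Appendix A. Evaluating the Constants $\rho_m$

This appendix proves Theorem 2, using two lemmas.

**Lemma 8.** *Let $u$ be a vertex of a connected multigraph with at most $m$ vertices. In at least a $2^{1-m}$ fraction of its acyclic orientations, $u$ reaches every vertex.*

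*Proof.* Given an acyclic orientation, let $R$ be the set of vertices reachable from $u$. If $R$ is not everything, all edges between $R$ and its complement point into $R$. Reverse them. The orientation remains acyclic and $R$ grows. Repeat until $u$ reaches every vertex.

A cycle crosses a cut equally often in both directions. So these reversals preserve, for every traversed cycle, the number of edges directed along the traversal. Applying this to the fundamental cycles of a fixed spanning tree, we see that the original orientation is determined by its restriction to the tree and by the final orientation. The map is therefore at most $2^{m-1}$-to-one. ∎

Let $\theta_{ab}=-\theta_{ba}$ be real numbers. For a traversed path or cycle $Q$, let $\theta(Q)$ be the sum of $\theta$ along $Q$.

**Lemma 9.** *Suppose that $[m]$ is partitioned into at least three paths, called blocks, which may be single vertices. Assume $|\theta(Q)|\le\beta$ for every block $Q$, and $|\theta_{ab}|\le\mu$ whenever $a$ and $b$ are ends of different blocks. Then some Hamiltonian cycle $H$ containing all blocks satisfies $|\theta(H)|\le\beta+3\mu$.*

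*Proof.* An ordering of the blocks, with a direction for each, defines a Hamiltonian cycle. It can be turned into its reverse by repeatedly reversing one block or exchanging two neighboring blocks. These moves change $\theta(H)$ by at most $2\beta+4\mu$ and $6\mu$, respectively. Reversing the whole cycle negates $\theta(H)$, so some move passes through zero. At one end of that move, $|\theta(H)|$ is at most half the change. ∎

*Proof of Theorem 2.*

*The upper bound.* Take the bias with all $\alpha_{ab}=1/2$. Build $G$ from a maximal spanning forest by adding at least $\nu(G)$ edges, each within a component. Suppose that $\{u,v\}$ is added, and condition on the earlier edges being acyclic. By Lemma 8, each of the events "$u$ reaches $v$" and "$v$ reaches $u$" has probability at least $2^{1-m}$. So the new edge closes a directed cycle with probability at least $2^{1-m}$. Hence $\pi_\alpha(G)\le(1-2^{1-m})^{\nu(G)}$.

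*The general lower bounds.* A spanning tree with one edge doubled has $\nu=1$ and is acyclic with probability at least $1/2$ under any bias. So $\rho_m\ge1/2$, which also settles $m=2$.

For $m\ge3$, put $\varepsilon_{ab}=2\alpha_{ab}-1$. A Hamiltonian cycle $H$ has $\nu(H)=1$ and
$$1-\pi_\alpha(H)=2^{-m}\Big(\prod_{e\in H}(1+\varepsilon_e)+\prod_{e\in H}(1-\varepsilon_e)\Big)\le2^{1-m}\cosh\varepsilon(H).\tag{6}$$
Lemma 9 with single-vertex blocks gives a cycle with $|\varepsilon(H)|\le3$, and $\cosh3<11$.

*The case $m=3$.* Take $\alpha_{12}=\alpha_{23}=\alpha_{31}=2/3$. Let the three pairs have multiplicities $r_1,r_2,r_3$ in $G$, with sum $R$. If all are positive, then
$$3^R\pi_\alpha(G)=\prod_i(2^{r_i}+1)-2^R-1=\sum_i2^{R-r_i}+\sum_{i<j}2^{R-r_i-r_j}\le\tfrac94\,2^R.$$
Otherwise $3^R\pi_\alpha(G)=\prod_{r_i>0}(2^{r_i}+1)\le(3/2)^22^R$. In both cases $\pi_\alpha(G)\le(2/3)^{R-2}$, so $\rho_3\le2/3$.

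Conversely, suppose that some $\alpha_{ab}\ge2/3$. Then $i$ copies of $\{a,b\}$ and one edge on another pair give $\pi_\alpha\ge(2/3)^i$ and $\nu=i-1$, so $\rho(\alpha)\ge2/3$. Otherwise all $\alpha_{ab}$ lie in $[1/3,2/3]$. The probability that the triangle is directed is multilinear in the bias, and its values at the corners of this box are at most $1/3$. Again $\rho(\alpha)\ge2/3$.

*The case $m\ge5000$.* We find, for each bias, a Hamiltonian cycle with $1-\pi_\alpha(H)\le2^{1-m}$. The biases admitting such a cycle form a closed set, so we may assume $0<|\varepsilon_{ab}|<1$ throughout.

Put $\theta=\operatorname{artanh}\varepsilon$ and $\|H\|=(\sum_{e\in H}\theta_e^2)^{1/2}$. The function $\log\cosh\sqrt x$ is concave and vanishes at 0, so it is subadditive. The equality in (6) thus gives
$$1-\pi_\alpha(H)=2^{1-m}\frac{\cosh\theta(H)}{\prod_{e\in H}\cosh\theta_e}\le2^{1-m}\frac{\cosh\theta(H)}{\cosh\|H\|}.$$
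It suffices to find $H$ with $|\theta(H)|\le\|H\|$.

Call $|\theta_e|$ the *weight* of $e$. Choose a matching of 325 edges greedily, each time taking an edge of largest weight disjoint from the earlier ones. Let $\mu>0$ be the last weight and $W$ the set of matched vertices. An edge is *light* if its weight is at most $\mu$, and *heavy* if its weight exceeds $13\mu$. All edges with both ends outside $W$ are light.

Reserve for each $w\in W$ six private vertices outside $W$, which is possible since $m\ge7\cdot650$. Call $w$ a *hub* if at most one of the six edges to its private vertices is light. We form blocks as follows.

- A hub $w$ has at least five private edges that are not light. Two of them, $aw$ and $bw$, have $\theta_{aw},\theta_{bw}$ of the same sign and are both heavy or both not heavy. Form the block $a,w,b$, along which they contribute with opposite signs.
- For a matching edge $uv$ containing no hub, form a block $a,u,v,b$ using light private edges.
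- Pair up those blocks of the second kind whose matching edge is heavy. Join each pair by a light edge so that the two heavy edges contribute with opposite signs. If one such block is left unpaired, discard it.
- Every vertex $w\in W$ not yet in a block is not a hub. Give it a block $a,w,b$ with two light private edges. All remaining vertices become single-vertex blocks.

All ends of blocks lie outside $W$, so Lemma 9 applies with this $\mu$. A block without a heavy edge has $|\theta(Q)|\le15\mu$. Every other block has exactly two heavy edges and at most five light ones. If its largest weight is $x$, then $|\theta(Q)|\le x-13\mu+5\mu=x-8\mu$.

Suppose first that some block has a heavy edge, and let $x$ be the largest weight in any block. Lemma 9 gives a cycle with
$$|\theta(H)|\le\max\{x,18\mu\}\le\max\{x,13\sqrt2\,\mu\}\le\|H\|.$$

Otherwise, Lemma 9 gives $|\theta(H)|\le18\mu$. All but at most one of the matching edges account for distinct edges of $H$ of weight at least $\mu$, namely the matching edge itself or a private edge at a hub among its ends. Hence $\|H\|\ge\sqrt{324}\,\mu=18\mu$. ∎
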